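# THE BITS-BACK IDENTITY IN ONE STEP OF THE WALK: A SIMPLER PROOF FOR SOFT STRUCTURAL ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentiable structural-entropy methods minimize a plug-in objective $H_{\rm bil}$ over soft assignments $S$. The main theorem of Anonymous (2027) identifies it as a bits-back rate: a stochastic encoder has expected length $H_{\rm code}=H_{\rm bil}+\frac1{2m}\sum_jd_j\mathcal H(S_j)$. We prove this by writing the cost of a single step as three terms and taking their means. The proof needs no lemma, and no sums have to be expanded and cancelled. The companion theorems on hard assignments, the multilinear extension $H_{\rm mul}$ and the uniform floor take a few lines each. Separately, we settle that paper's sandwich conjecture: $H_{\rm code}\ge H_{\rm mul}$ always holds, while $H_{\rm mul}\ge H_{\rm bil}$ fails on a four-node path. We also show that the plug-in never beats the best partition by more than $0.531$ bits.

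## 1 INTRODUCTION

Two-level structural entropy (SE; Li and Pan, 2016) scores a partition by the cost of describing a random walk. Each step names its destination within a module, and names the module only when the module changes. Gradient-based methods replace the partition by a soft assignment. Anonymous (2027), called *the source paper* below, determines what the resulting number means and whether it can fall below the cost of every partition.

We take the main theorem to be the bits-back identity, Theorem 2 there. Its proof is already short. It splits the expected length into a leaf sum and a switch sum, evaluates them with four summation identities, and cancels a module-entropy term that arises in both. A separate lemma repeats the cancellation for hard partitions.

The module entropy need not arise at all. Our contributions:

1. **A one-equation proof** (§3). We prove the identity for every graph, every $K$ and every $S$ by averaging equation (4). The hard case becomes a corollary.
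2. **The tightness theorems** (§4). Exactness and the floor are read off as expectations. Together with §3, this proves Theorems 1–4 of the source paper from the definitions.
3. **The sandwich conjecture** (§5). We prove its first inequality and its claim about minimizers, refute its second inequality, and bound the looseness by an absolute constant. Nothing in §3 or §4 depends on this section.

**The proof in one sentence.** The two codewords together describe the pair (node, label), at a cost of $H_1$ plus the assignment entropy, and omitting the module codeword when the labels agree saves $H_1-H_{\rm bil}$.

## 2 PRELIMINARIES

Logarithms are to base 2, $\mathcal H$ is Shannon entropy, and terms with coefficient zero are omitted. A graph is a symmetric nonnegative $N\times N$ matrix $A\neq0$ with zero diagonal. Put
$$d_j=\sum_iA_{ij},\qquad 2m=\sum_jd_j,\qquad \pi_j=\frac{d_j}{2m},\qquad H_1=-\sum_j\pi_j\log\pi_j .$$

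For a partition $z:[N]\to[K]$, let $V_k$ be the total degree of module $k$ and $g_k$ the weight of the edges entering it from outside. The two-level SE is
$$H_2(z)=-\sum_j\pi_j\log\frac{d_j}{V_{z_j}}-\sum_k\frac{g_k}{2m}\log\frac{V_k}{2m},\qquad H_2^*=\min_zH_2(z).\tag{1}$$

A *soft assignment* is an $N\times K$ matrix $S$ whose rows $S_j$ are probability vectors. Partitions are the one-hot assignments. The normalized soft volumes and the soft internal weights are
$$p_k=\sum_j\pi_jS_{jk},\qquad w_k=\sum_{i,j}A_{ij}S_{ik}S_{jk}.$$

A *labelled step* is an edge $I\to J$ with a label $X$ at its tail and a label $Y$ at its head, drawn with
$$\Pr(I=i,\,J=j,\,X=x,\,Y=y)=\frac{A_{ij}}{2m}S_{ix}S_{jy}.$$
In this language the definitions of $d_j$ and $w_k$ say
$$\Pr(J=j,\,Y=k)=\pi_jS_{jk},\qquad \Pr(X=Y=k)=\frac{w_k}{2m}.\tag{2}$$

## 3 THE THREE OBJECTIVES, AND WHAT ONE STEP COSTS

The definitions are those of the source paper.

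**Definition 1** (bilinear plug-in). $H_{\rm bil}(S)=H_1+\sum_k\frac{w_k}{2m}\log p_k$.

**Definition 2** (multilinear extension). $H_{\rm mul}(S)=\mathbb E\,H_2(Z)$, where the labels $Z_i\sim S_i$ are independent.

**Definition 3** (stochastic-encoder code). Module $k$ has a codeword of length $-\log p_k$. Within it, node $j$ has a codeword of length $-\log(\pi_jS_{jk}/p_k)$. A labelled step always sends the node codeword, and sends the module codeword if the label changes. Its cost is
$$\ell=-\log\frac{\pi_JS_{JY}}{p_Y}-\mathbf 1[X\ne Y]\log p_Y,\tag{3}$$
and $H_{\rm code}(S)=\mathbb E\,\ell$. The logarithms are finite, since $p_Y\ge\pi_JS_{JY}>0$ on every outcome of positive probability.

**Theorem 1** (bits-back identity; source Theorem 2). *Every soft assignment satisfies*
$$H_{\rm code}(S)=H_{\rm bil}(S)+\sum_j\pi_j\mathcal H(S_j).$$

*Proof.* Since $1-\mathbf 1[X\ne Y]=\mathbf 1[X=Y]$, the cost (3) is
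$$\ell=-\log\pi_J\;+\;\mathbf 1[X=Y]\log p_Y\;-\;\log S_{JY}.\tag{4}$$
By (2), the three terms have means $H_1$, $\sum_k\frac{w_k}{2m}\log p_k$ and $\sum_j\pi_j\mathcal H(S_j)$. □

**Corollary 1** (agreement; source Theorem 1 and Lemma 1). *If $S$ is the one-hot matrix of $z$, all three objectives equal $H_2(z)$.*

*Proof.* Here $\Pr(X\ne k,\,Y=k)=g_k/2m$, so the mean of (3) is (1), term by term. The rows have entropy zero, so $H_{\rm bil}=H_{\rm code}$. Finally, $Z=z$ surely. □

**What has been removed.** The earlier proof averages the two codewords separately. It must therefore find the total weight of each label twice, once over nodes and once over edges, to see that two copies of $\sum_kp_k\log p_k$ cancel. In (4) the codewords are combined before averaging. The law of $Y$ and the soft cuts are never computed, and the only property of $p_Y$ used is positivity.

| | source paper | here |
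|---|---|---|
| intermediate sums evaluated | leaf sum, switch sum | none |
| summation identities | four | two, the definitions in (2) |
| sums introduced and then cancelled | $\sum_kp_k\log p_k$ | none |
| internal-weight form of $H_2$ | separate computation | special case |
| identity obtained | for the mean | for every step |

## 4 TIGHTNESS

### 4.1 EXACTNESS OF THE MULTILINEAR EXTENSION

**Theorem 2** (source Theorem 3). *The polynomial $H_{\rm mul}$ is affine in each row, with $\partial H_{\rm mul}/\partial S_{ik}=\mathbb E\,H_2(Z_{-i},z_i{=}k)$. Its minimum over soft assignments is $H_2^*$, attained exactly when $Z$ is supported on optimal partitions.*

*Proof.* Conditioning on $Z_i$ gives $H_{\rm mul}=\sum_kS_{ik}\,\mathbb E\,H_2(Z_{-i},z_i{=}k)$, and these expectations do not involve row $i$. The difference $H_{\rm mul}-H_2^*$ is the mean of the nonnegative variable $H_2(Z)-H_2^*$. It vanishes exactly when that variable is almost surely zero, as happens at an optimal partition. □

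This is the standard first-moment argument. It makes the source paper's row-by-row descent to a vertex unnecessary.

### 4.2 LOOSENESS OF THE PLUG-IN

**Theorem 3** (floor; source Theorem 4). *On any graph, the assignment $S_{ik}=1/K$ has $H_{\rm bil}=H_1-(\log K)/K$. It therefore beats every partition whenever $H_2^*$ exceeds this value.*

*Proof.* $H_{\rm bil}-H_1$ is the mean of the middle term of (4). That term is $-\log K$ with probability $1/K$, and zero otherwise. □

**Example 1** (one edge). By (1), every partition of a single edge costs $1=H_1$. The uniform assignment beats them all by $(\log K)/K$, which exceeds $0.528$ bits at $K=3$.

## 5 BEYOND THE IDENTITY: THE SANDWICH CONJECTURE

Conjecture 1 of the source paper asserts that $H_{\rm code}\ge H_{\rm mul}\ge H_{\rm bil}$ and that $\min_SH_{\rm code}=H_2^*$.

Let $P_k$ and $W_k$ be the volume and internal weight of module $k$ in the random partition $Z$, each divided by $2m$. Then $0\le W_k\le P_k$, and $\mathbb EW_k=w_k/2m$ because $A$ has zero diagonal. Corollary 1 gives $H_2(Z)=H_1+\sum_kW_k\log P_k$. Hence
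$$H_{\rm mul}-H_{\rm bil}=\mathbb E\sum_kW_k\log\frac{P_k}{p_k}.\tag{5}$$

**Theorem 4** (the first inequality holds). *For every $S$, $H_{\rm code}(S)\ge H_{\rm mul}(S)$, with equality exactly when all rows of positive degree are one-hot. In particular, $\min_SH_{\rm code}=H_2^*$.*

*Proof.* Put $B_k=-\sum_{j:Z_j=k}\pi_j\log S_{jk}\ge0$. Suppose $P_k>0$. Dropping terms from $p_k$ and using concavity of the logarithm gives
$$\log\frac{p_k}{P_k}\ \ge\ \log\sum_{j:Z_j=k}\frac{\pi_j}{P_k}S_{jk}\ \ge\ -\frac{B_k}{P_k}.$$
Therefore
$$W_k\log\frac{P_k}{p_k}\ \le\ \frac{W_k}{P_k}B_k\ \le\ B_k.\tag{6}$$
If $P_k=0$, then $W_k=B_k=0$. So (5) is at most $\mathbb E\sum_kB_k=\sum_j\pi_j\mathcal H(S_j)$, which equals $H_{\rm code}-H_{\rm bil}$ by Theorem 1.

Suppose $S_j$ is not one-hot and $j$ has a neighbour $i$. With positive probability $Z_i\ne Z_j$. The module $k=Z_j$ then has $W_k<P_k$ and $B_k>0$, so (6) is strict. The converse follows from Corollary 1, since rows of degree zero affect none of the objectives. The value of the minimum follows from Theorem 2 and Corollary 1. □

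**Example 2** (the second inequality fails). Take the unweighted path $a,b,c,d$ with $K=3$ and
$$S_a=S_b=(1,0,0),\qquad S_c=(0,0,1),\qquad S_d=(\tfrac12,\tfrac12,0).$$
In both outcomes of $Z$ the only internal edge is $ab$, so $W_1=\frac13$ and $W_2=W_3=0$. The volume $P_1$ is $\frac6{12}$ or $\frac8{12}$ with equal probability, and $p_1=\frac7{12}$. By (5),
$$H_{\rm mul}-H_{\rm bil}=\tfrac16\left(\log\tfrac67+\log\tfrac87\right)=\tfrac16\log\tfrac{48}{49}<0 .$$

The source paper notes that its conjecture would bound the looseness by $\log K$. Equation (5) gives a smaller bound that is independent of $K$.

**Proposition 1** (constant looseness). *Let $c=(\log e)/e<0.531$. For every graph, $K$ and $S$,*
$$H_2^*\le H_{\rm mul}(S)\le H_{\rm bil}(S)+c .$$

*Proof.* The first inequality is in Theorem 2. For the second, expand $W_k$ over edges to write (5) as
$$\sum_{i,j}\frac{A_{ij}}{2m}\sum_kS_{ik}S_{jk}\;\mathbb E\Big[\log\frac{P_k}{p_k}\,\Big|\,Z_i=Z_j=k\Big].$$
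Fix a term with positive coefficient. Put $s=S_{ik}$, $t=S_{jk}$, $r=\sum_{l\ne i,j}\pi_lS_{lk}$ and $\alpha=\pi_i/(\pi_i+\pi_j)$. By Jensen's inequality, the conditional mean is at most
$$\log\frac{\pi_i+\pi_j+r}{\pi_is+\pi_jt+r}\ \le\ -\log\big(\alpha s+(1-\alpha)t\big)\ \le\ -\alpha\log s-(1-\alpha)\log t .$$
The first step deletes $r$ from a ratio that is at least 1, and the second is concavity. Multiply by $st$ and use $-x\log x\le c$ to get the bound $c\,(\alpha S_{jk}+(1-\alpha)S_{ik})$. This sums over $k$ to $c$, and the weights $A_{ij}/2m$ sum to 1. □

By Example 1, the constant is within $0.003$ bits of the best possible.

## 6 RELATED WORK

The statements in §3 and §4 are due to Anonymous (2027), whose proof of the identity is the only earlier one we know. For hard partitions, omitting a repeated module codeword is the idea behind SE itself (Li and Pan, 2016). The resulting saving underlies the *resistance* of Li et al. (2016), and Pan et al. (2021) treat it edge by edge on trees. Blöcker and Scholtes (2024) likewise write the map equation as an average cost per transition. Our proof applies this accounting to the pair (node, random label).

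Refunding the label entropy is bits-back coding (Wallace, 1990; Hinton and van Camp, 1993). Blöcker et al. (2024, Appendix A.2) observe that splitting a node's codeword among modules tends to lengthen the map code. The argument for Theorem 2 is standard for multilinear extensions and probabilistic losses (Calinescu et al., 2011; Karalias and Loukas, 2020). The concavity step in Theorem 4 is the log-sum inequality (Cover and Thomas, 2006). Ghriss and Monteleoni (2025) condition on the endpoints of an edge to bound expected ratio cuts, as we do in Proposition 1.

## 7 LIMITATIONS

(1) The original proof is elementary, and ours rests on the same algebraic cancellation. Performing it before averaging removes the intermediate computations, but the saving is necessarily a matter of lines. (2) We treat two-level SE only, and do not revisit the source paper's multi-level floor or its other objectives. (3) Example 2 uses three modules, and we do not decide whether $H_{\rm mul}\ge H_{\rm bil}$ when $K=2$. (4) The worst-case looseness lies between $(\log3)/3$ and $(\log e)/e$, and we do not determine it exactly.
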